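# Differentially Private Synthetic Data in Polynomial Time for All Low-Rank Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under standard cryptographic assumptions, private synthetic data cannot be generated efficiently from worst-case datasets. Boedihardjo et al. [1] and Bojkovic and Loh [2] therefore assume i.i.d. records and reweight a sample from a reference distribution, which must be known or privately estimated. Their costs are in general exponential in the dimension. We give a polynomial-time algorithm, satisfying pure differential privacy, for every distribution of low rank. This class includes all hidden Markov models and all mixtures of product distributions. The test functions are arbitrary black boxes, and the sample size is logarithmic in their number. No separation, mixing, or singular value condition is needed. In contrast, if learning parity with noise is hard, no efficient density estimator provides a well-conditioned reference distribution, even at rank two. We also treat continuous data on unbounded domains.

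## I. Introduction

Medical histories, surveys, and transaction logs record many attributes for each person. A synthetic version of such a dataset can be shared and analyzed with ordinary tools, while differential privacy [3] limits what it reveals about any individual. The main obstacle is computation. If one-way functions exist, no efficient private algorithm preserves even the two-dimensional marginals of every Boolean dataset [4]. It is therefore important to know which statistical assumptions make the problem tractable.

Boedihardjo et al. [1] showed that it suffices to know a reference distribution $\mu$ relative to which the data distribution $\nu$ has a small Rényi condition number. Bojkovic and Loh [2] proposed estimating $\mu$ privately. This shrinks the optimization problem, but their guarantee on a finite domain $\Omega$ requires at least $|\Omega|^3$ records. On $[0,1]^p$, it requires a number exponential in $p$.

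Our main contribution is to remove the exponential dependence for all distributions of low rank. We construct a private model that agrees with $\nu$ on the test functions, although it may be far from $\nu$ in total variation. The algorithm evaluates the tests on records that are partly real and partly synthetic, and uses the answers to discover the hidden structure that the tests can detect. Section III treats discrete data, and Section IV treats data in $\mathbb R^p$. Section V gives applications and two lower bounds. To our knowledge, no comparable polynomial-time guarantee was known, even for the two-dimensional marginals of a mixture of polynomially many product distributions.

Existing mechanisms for general tests take time polynomial in $|\Omega|$ [5] or call an optimization oracle [6]. Others are efficient for structured query families [7], [8]. Afzali et al. [9] showed that every learnable class of distributions is learnable under approximate differential privacy. However, density estimation in our setting is computationally hard even without privacy. Hidden Markov models encode noisy parities [10], [11], and mixtures of products have superpolynomial statistical query lower bounds [12]. Efficient learners for hidden Markov models use nondegeneracy assumptions [11], [13] or conditional queries [14], [15], and a fixed dataset does not supply such queries. Gray et al. [16] study learning up to computational indistinguishability. Their general learner enumerates short programs, so it does not cover models with polynomially many unknown parameters.

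We borrow several ideas. Growing lists of prefixes and suffixes from counterexamples goes back to Angluin [17], and our moment matrices follow spectral learning [13]. Golowich et al. [18], who learn from logit queries, control errors with a determinant potential and a convex program over the whole prefix. We adapt both devices. Private selection of a badly fitted test follows [5]. The new ingredient is a pair of duality arguments that turn any failure of the model into a new test, using only expectations under $\nu$.

**Notation:** We write $x_{\le t}$ and $x_{>t}$ for the two parts of a record, and $\mu(f)$ for the integral of $f$ against a possibly signed measure $\mu$. For a distribution $\pi$ on strings, $\pi(y)$ is the probability of the prefix $y$. The indicator of a symbol $b$ is $1_b$. The Rényi condition number is $\kappa(\nu\|\mu)=\int(d\nu/d\mu)^2\,d\mu$.

## II. Background

A *test* is a function with values in $[-1,1]$. We access it through a procedure that returns its value, or a random number in $[-1,1]$ with that mean. A call to a test in the given finite family $\mathcal F$ counts as one step.

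**Definition II.1 (Privacy).** An algorithm $\mathcal A$ is $\epsilon$-differentially private if $\mathbb P[\mathcal A(X)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(X')\in S]$ for every event $S$ whenever $X$ and $X'$ differ in one record.

**Definition II.2 (Accuracy [1]).** A dataset $Y=(y_1,\dots,y_k)$ is $\delta$-accurate for $X=(x_1,\dots,x_n)$ if
$$\max_{f\in\mathcal F}\Big|\frac1k\sum_{j=1}^kf(y_j)-\frac1n\sum_{i=1}^nf(x_i)\Big|\le\delta .$$

The algorithm of [1] draws $m$ points from $\mu$ and reweights them to match noisy averages. Its accuracy guarantee requires $m\ge\kappa(\nu\|\mu)|\mathcal F|/(\delta^2\gamma)$, where $\gamma$ controls the failure probability. We replace the condition number by the following parameter, used in [14], [15].

**Definition II.3 (Rank).** A distribution $\nu$ on a product of $p$ spaces has rank at most $r$ if, for each $1\le t<p$, the bilinear form
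$$\langle u,v\rangle=\mathbb E_{x\sim\nu}\big[u(x_{\le t})\,v(x_{>t})\big]$$
on bounded functions has rank at most $r$. Tests $u$ and $v$ of this form are called *prefix* and *suffix* tests at $t$.

The condition holds whenever, for each $t$, the two parts of the record are independent given some variable with at most $r$ values. Table I compares the guarantees.

| Mechanism | Assumption on $\nu$ | Records | Time |
|---|---|---|---|
| Multiplicative weights [5] | none | $\tilde O(\log\lvert\Omega\rvert\log\lvert\mathcal F\rvert)$ | $\mathrm{poly}(\lvert\Omega\rvert,\lvert\mathcal F\rvert)$ |
| Known reference [1] | $\kappa(\nu\Vert\mu)\le K$ | $O(\lvert\mathcal F\rvert\log\lvert\mathcal F\rvert)$ | $\mathrm{poly}(p,K,\lvert\mathcal F\rvert)$ |
| Private histogram [2] | full support | at least $\lvert\Omega\rvert^3$ | at least $\lvert\Omega\rvert^3$ |
| Theorem III.1 | rank at most $r$ | $\mathrm{poly}(p,q,r)\log\lvert\mathcal F\rvert$ | $\mathrm{poly}(p,q,r,\lvert\mathcal F\rvert)$ |

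*Table I: Guarantees for $p$ attributes with $q$ values each, so that $|\Omega|=q^p$. The parameters $\epsilon,\delta,\gamma$ are fixed.*

## III. Sampling from a private model adapted to the tests

Let $\Omega=\Sigma^p$, where $|\Sigma|=q$ and $p,q\ge2$. For sufficiently large absolute constants $C_0$ and $C_1$, set
$$T=\Big\lceil C_0\,pr\log\frac{pqr}{\delta\gamma}\Big\rceil,\quad J=8pqT,\quad \beta=\frac{\delta}{J^4},\quad\lambda=\beta^2,\quad\tau=\frac\lambda J,$$
$$n_0=\Big\lceil C_1\Big(\frac1{\tau^2}+\frac{pqT^2}{\epsilon\tau}\Big)\log\frac{J|\mathcal F|}{\gamma}\Big\rceil .$$

For $1\le t<p$, the algorithm keeps a list $U_t$ of prefix tests and a list $V_t$ of suffix tests. Each list begins with the constant $1$, and we fix $U_0=V_p=(1)$. It privately estimates the matrices
$$H_t\approx\big[\langle u,v\rangle\big]_{u\in U_t,\,v\in V_t},\qquad H_t^b\approx\big[\mathbb E\,u(x_{<t})1_b(x_t)v(x_{>t})\big]_{u\in U_{t-1},\,v\in V_t}.\tag{1}$$
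Here $b\in\Sigma$, and $H_t^b$ is also defined for $t=p$. Let $\omega_t^b$ be the first column of $H_t^b$.

These numbers define a distribution $\pi$, one coordinate at a time. Let $x\in\Sigma^j$ with $0\le j<p$, and suppose $\rho_t=\pi(x_t\mid x_{<t})>0$ has been defined for $t\le j$. Put $a_0=\beta$ and solve the least squares problem
$$\operatorname{val}(x)=\min_{a_1,\dots,a_j}\sum_{t=1}^j\big(\|a_t\|_2^2+\|e_t\|_2^2\big),\quad\text{where}\quad \lambda e_t=\frac{(H_t^{x_t})^\top a_{t-1}}{\rho_t}-H_t^\top a_t .\tag{2}$$
Write $a_t(x)\in\mathbb R^{|U_t|}$ and $e_t(x)\in\mathbb R^{|V_t|}$ for its unique solution. These vectors depend on the whole string $x$. Define
$$G_j=\{x\in\Sigma^j:\operatorname{val}(x_{\le i})\le1\text{ for all }i\le j\},$$
$$M_{j+1}(x,b)=\beta^{-1}\,1\{x\in G_j\}\,\pi(x)\,a_j(x)^\top\omega_{j+1}^b,\qquad M_0=1 .\tag{3}$$
Let $\bar\pi(b\mid x)$ be proportional to $|M_{j+1}(x,b)|$, or uniform if all these values vanish. Finally, set
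$$\pi(b\mid x)\ \propto\ 1+\big\lfloor(2q/\beta)\,\bar\pi(b\mid x)\big\rfloor .\tag{4}$$
Then $\pi(\cdot\mid x)$ is positive and lies within $\ell_1$ distance $\beta$ of $\bar\pi(\cdot\mid x)$.

> **Algorithm 1: Private synthetic data for low-rank distributions**
>
> **Input:** Dataset $X$, family $\mathcal F$, parameters $r,k,\epsilon,\delta,\gamma$.
>
> Initialize every list to $(1)$. Repeat the following for at most $T$ rounds. Steps 1, 3, and 4 each use a new batch of $n_0$ records.
>
> 1. Estimate the $Q\le2pqT^2$ entries in (1) by batch averages plus independent $\operatorname{Lap}(2Q/(\epsilon n_0))$ noise. Clip to $[-1,1]$ and round to multiples of $\tau/4$.
> 2. Define $\pi$ by (2)–(4). For each $f\in\mathcal F$, let $\hat\pi(f)$ be an average over $n_0$ draws from $\pi$.
> 3. Let $s(f)$ be the absolute difference between the batch average of $f$ and $\hat\pi(f)$. Select $f$ with probability proportional to $\exp(\epsilon n_0s(f)/4)$.
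> 4. Compute the batch average of $f$ plus $\operatorname{Lap}(2/(\epsilon n_0))$ noise. Stop if it is within $2\delta$ of $\hat\pi(f)$.
> 5. For each list $U_t$ and $V_t$ with $1\le t<p$, form its at most $J$ *candidate tests* $h_i$ from $\pi$ and $f$ (Appendix B-A). Append $J^{-1}\sum_i\xi_ih_i$, where the $\xi_i$ are independent uniform signs.
>
> **Output:** The last model $\pi$, and a dataset $Y$ of $k$ i.i.d. draws from it.

**Theorem III.1.** *Let $\epsilon>0$ and $\delta,\gamma\in(0,\frac12]$. Suppose*
$$n\ge3Tn_0,\qquad k\ge\frac2{\delta^2}\log\frac{8|\mathcal F|}\gamma .$$

1. *Algorithm 1 is $\epsilon$-differentially private. On every input, it runs in time $\mathrm{poly}(p,q,r,|\mathcal F|,k,1/\epsilon,1/\delta,\log(1/\gamma))$.*
2. *Suppose $X$ is drawn i.i.d. from $\nu$, and $TV(\nu,\nu_0)\le\tau/8$ for some distribution $\nu_0$ of rank at most $r$. With probability at least $1-\gamma$, we have $\max_{f\in\mathcal F}|\pi(f)-\nu(f)|\le3\delta$, and $Y$ is $5\delta$-accurate.*

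The proof is in Appendix B. It rests on a dichotomy. If (2) often has a large value, its residuals reveal a prefix test that the lists do not capture. If the value is usually small but $\pi$ errs on $f$, the solutions reveal such a suffix test. Since the rank is at most $r$, only $\tilde O(pr)$ such additions are possible.

**Remark 1.** The required sample size is
$$(pqr)^{O(1)}\,\mathrm{polylog}\Big(\frac1{\delta\gamma}\Big)\Big(\frac1{\delta^4}+\frac1{\epsilon\delta^2}\Big)\log(2|\mathcal F|).$$
The exponents are large, and we have not optimized them. Once $\pi$ is fitted, sampling from it uses neither the data nor the tests.

**Corollary III.1.1.** *The conclusions of Theorem III.1 hold when $\nu$ is:*

1. *a mixture of $r$ product distributions;*
2. *a hidden Markov model with $r$ states and arbitrary time-dependent transitions and emissions; or*
3. *a marginal of a graphical model on a known graph with $N$ vertices and fixed treewidth, where every variable takes a bounded number of values. Here the coordinates are suitably ordered and $r=N^{O(1)}$.*

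For the first two cases, condition on the component or the current state. In the third, the graph has an efficiently computable path decomposition with bags of size $O(\log N)$ [19], and we condition on a bag.

**Remark 2.** The theorem is consistent with the hardness of learning parities. A parity that no test detects need not be reproduced. A test that does detect it supplies information unavailable from efficient processing of the samples alone, as in the Goldreich–Levin theorem [20].

## IV. Sampling on an unbounded continuous domain

Now let $\nu$ be a density on $\mathbb R^p$, and let $\nu_{i,h}$ be its translate by $h$ in coordinate $i$.

**Theorem IV.1.** *Let $B,L>0$ and $q=2\lceil p^2BL/\delta^2\rceil$, and take the other parameters as in Theorem III.1. There is an $\epsilon$-differentially private algorithm, with the running time stated there, that has the following property. Suppose $X$ is drawn i.i.d. from a density $\nu$ of rank at most $r$ satisfying*
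$$\mathbb E_\nu|x_i|\le B,\qquad\|\nu_{i,h}-\nu\|_1\le L|h|\qquad\text{for all }i,h .$$
*Then the output is $8\delta$-accurate with probability at least $1-\gamma$.*

The proof is in Appendix C. The tests need not be continuous, and the density need not be bounded below. An $L_0$-Lipschitz density on $[0,1]^p$, as in [2], satisfies both displayed conditions with $B=1$ and $L=3L_0+2$.

**Corollary IV.1.1.** *The theorem applies to mixtures of $r$ axis-aligned Gaussians and to $r$-state hidden Markov models with Gaussian emissions, provided each coordinate's conditional law $N(\theta,s^2)$ satisfies $|\theta|+s\le B$ and $s\ge1/L$.*

Indeed, shifting $N(\theta,s^2)$ by $h$ changes it by at most $|h|/s$ in $L^1$, and both conditions are preserved by mixing.

## V. Applications

### A. Statistical tasks

**Contingency tables.** Take $\mathcal F$ to be the cell indicators of all marginals of order $d$, so that $|\mathcal F|\le(pq)^d$. For fixed $d$, we preserve every cell to inverse polynomial accuracy in polynomial time, for each model in Corollary III.1.1. The sample size grows only linearly in $d$.

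**Validity rules.** Suppose every genuine record passes a complicated consistency check, available only as a program. Include its indicator in $\mathcal F$, and take $\delta<1/5$. At most a $5\delta$ fraction of the synthetic records then fail the check. Discarding them changes each average by at most $10\delta$, leaving a private, $15\delta$-accurate dataset in which every record is valid.

**Training on synthetic data.** The proof permits $\mathcal F$ to be recomputed from $\pi$ in every round, given a bound on its size. The bound $|\pi(f)-\nu(f)|\le3\delta$ then holds for the final family. Fix any efficient training procedure and a loss in $[-1,1]$. Let $f(x)$ be the expected loss at $x$ of a predictor trained on a fresh sample from $\pi$. Its expected risk on real data is then within $3\delta$ of its expected risk on held-out synthetic data. This requires neither convexity nor a grid over parameters.

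### B. Computational considerations

A better density estimator would not yield Theorem III.1 through the guarantees of [1], [2]. Here a *density estimator* is an algorithm that always outputs a circuit evaluating a probability mass function.

The decisional *learning parity with noise* (LPN) assumption concerns a uniform secret $s\in\{0,1\}^d$ and a fixed $\eta\in(0,\frac12)$. It states that independent samples $(a,a\cdot s\oplus z)$, with $a$ uniform and $z\sim\operatorname{Bernoulli}(\eta)$, cannot be distinguished from uniform samples in polynomial time.

**Proposition V.1.** *Assume LPN, and fix $c<1$. No polynomial-time density estimator, private or not, achieves $\kappa(\nu\|\mu)\le\exp(p^c)$ with probability at least $2/3$ for all $\nu$ of rank at most two on $\{0,1\}^p$.*

Polynomial dependence on the rank is also necessary.

**Proposition V.2.** *Let $r\le2^p$. Suppose an algorithm is $\epsilon$-differentially private for each fixed test $f$, and accesses $f$ only through $Q$ evaluations. Suppose it is $\frac12$-accurate with probability at least $2/3$ for every $f$ and every $\nu$ of rank at most $r$ on $\{0,1\}^p$. Then $n\ge r/(3e^\epsilon)$ or $Q+k\ge2^p/(6r)$.*

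The proofs are in Appendix D. They adapt the parity construction of [10], [11] and the signature argument of [21], respectively.

## VI. Conclusion

We have shown that low rank suffices for generating private synthetic data in polynomial time, for arbitrary tests and even where density estimation is cryptographically hard.

Several questions remain. Our guarantee tolerates only inverse polynomial misspecification, and it would be valuable to obtain error proportional to the distance from a low-rank distribution. The coordinate order must be supplied, except for models such as mixtures of products, which have low rank in every order. Finally, a practical implementation would require much smaller exponents.

## Appendix A: Auxiliary results

The first lemma is a form of the standard determinant potential argument.

**Lemma A.1.** *Let $w_1,\dots,w_N$ lie in the unit ball of a normed space of dimension $d\le r$. Call $i$ new if no $c$ with $\|c\|_2\le1$ satisfies $\|w_i-\sum_{j<i}c_jw_j\|\le\lambda$. At most $r\log_2(1+N/\lambda^2)$ indices are new.*

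*Proof.* By John's theorem, there are Euclidean coordinates in which $\|w\|\le\|w\|_2\le\sqrt d\,\|w\|$. Put
$$S_i=\lambda^2I+\sum_{j\le i}w_jw_j^\top,\qquad z=S_{i-1}^{-1}w_i,\qquad c_j=w_j^\top z .$$
Then
$$w_i=\sum_{j<i}c_jw_j+\lambda^2z,\qquad\sum_{j<i}c_j^2+\lambda^2\|z\|_2^2=w_i^\top S_{i-1}^{-1}w_i .$$
If the last quantity is at most $1$, the index is not new. Hence every new index satisfies
$$\det S_i=(1+w_i^\top S_{i-1}^{-1}w_i)\det S_{i-1}\ge2\det S_{i-1}.$$
The determinant never decreases, starts at $\lambda^{2d}$, and ends at most at $(\operatorname{tr}S_N/d)^d\le(\lambda^2+N)^d$. ∎

**Lemma A.2.** *Let $N,Z'\in\mathbb R^{\ell\times m}$ and $Z\in\mathbb R^{m\times m}$ satisfy $NZ=\lambda Z'$. Suppose every row of $Z$ and $Z'$ has the form $c^\top N+z^\top$, with $\|c\|_2\le J$ and $\|z\|_\infty\le2J\lambda$. Then*
$$|\operatorname{tr}Z|\le2\lambda J(\ell+m)^{3/2}.$$

*Proof.* Let $\tilde N=\begin{pmatrix}N\\ \lambda I\end{pmatrix}$, which has full column rank. By hypothesis,
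$$\tilde NZ=\lambda\begin{pmatrix}Z'\\ Z\end{pmatrix}=\lambda K\tilde N,$$
where each row $(c^\top,z^\top/\lambda)$ of $K$ has squared norm at most $J^2(1+4m)$. Thus $\|K\|_F\le2J(\ell+m)$. Multiplying by the pseudoinverse gives $\operatorname{tr}Z=\lambda\operatorname{tr}(K\tilde N\tilde N^+)$. Since $\tilde N\tilde N^+$ is an orthogonal projection of rank $m$, Cauchy–Schwarz yields $|\operatorname{tr}Z|\le\lambda\|K\|_F\sqrt m$. ∎

## Appendix B: Discrete case

### A. The candidate tests

Fix a round, with model $\pi$ and selected test $f$. Before Step 5, each list has at most $T$ entries.

*Prefix candidates.* For $1\le t\le j<p$ and $y\in\Sigma^t$, let $x$ be the length-$j$ prefix of a draw from $\pi$, and define
$$\big(P_t^j(y),D_t^j(y)\big)=\mathbb E\Big[\frac{1\{\operatorname{val}(x)>1\}}{\operatorname{val}(x)}\big(a_t(x),e_t(x)\big)\ \Big|\ x_{\le t}=y\Big].\tag{5}$$
The integrand is zero when $\operatorname{val}(x)\le1$. Set $D_{j+1}^j=0$.

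The candidates for $U_t$ are the coordinates of $P_t^j$, $D_t^j$, and $D_{t+1}^j(\cdot,b)$, for $j\ge t$ and $b\in\Sigma$.

*Suffix candidates.* For $0\le j<p$ and $x\in\Sigma^j$, put
$$\sigma_j(x)=1\{x\in G_j\}\operatorname{sign}\Big(M_j(x)-\sum_bM_{j+1}(x,b)\Big).$$
A *probe* is one of the following $3p+1$ pairs $(j,g)$, where $g$ is regarded as a test on $\Sigma^{j+1}$:

- (i) $(p-1,f)$ and $(p-1,1)$;
- (ii) $(j,1\{M_{j+1}<0\})$ for $0\le j<p$;
- (iii) $(j,\sigma_j)$ for $0\le j<p$, and $(j-1,\sigma_j)$ for $1\le j<p$.

Fix a probe, an index $0\le t\le j$, and a suffix $s\in\Sigma^{p-t}$. Draw a length-$t$ prefix $y$ from $\pi$, write $w=(y,s)$, and define
$$\big(A_t(s),R_t(s)\big)=\mathbb E_y\Big[g(w_{\le j+1})\,1\{w_{\le j}\in G_j\}\,\big(a_t(w_{\le j}),e_t(w_{\le j})\big)\Big].\tag{6}$$
For $t=0$, only $A_0$ is defined.

The candidates for $V_t$ are the coordinates of $A_t$, $R_t$, and $A_{t-1}(b,\cdot)$, for $b\in\Sigma$ and all probes with $j\ge t$.

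Each list has at most $4p(q+2)T\le J$ candidates. Since $\|a_t\|_2$ and $\|e_t\|_2$ are at most $\sqrt{\operatorname{val}}$, all coordinates of the integrands in (5) and (6) lie in $[-1,1]$. Every candidate is therefore a test, and one draw from $\pi$ or its conditional distribution gives an unbiased evaluation. The function appended in Step 5 is a test as well. We always use independent randomness for different evaluations.

### B. Proof of Theorem III.1

#### 1) Privacy and running time

Fix the randomness used to evaluate tests. Changing one record changes each average on its batch by at most $2/n_0$. Steps 1 and 4 are thus $\epsilon$-private Laplace mechanisms [3], and Step 3 is an $\epsilon$-private exponential mechanism [22]. Each record enters at most one of these mechanisms. All later computations depend on that record only through the mechanism's output. Hence the whole algorithm is $\epsilon$-private.

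Evaluating or sampling $\pi$ requires at most $p$ least squares problems in at most $pT$ variables. For rational $\delta$, the rounding in Step 1 and (4) gives these problems polynomial bit length. A candidate is evaluated using only the numerical matrices of its own round and at most one call to $f$. It never calls an earlier member of a list. All evaluations therefore take polynomial time, proving part 1.

#### 2) Accuracy of the estimates

From now on, the expectations in (1) and the form $\langle\cdot,\cdot\rangle$ refer to $\nu_0$. Call a round *accurate* if:

- all matrix estimates, and the estimates of $\nu_0(f)$ and $\pi(f)$ in Steps 2–4, have error at most $\tau$; and
- the selected score is within $\tau$ of the largest score.

Each batch is independent of the tests evaluated on it. Replacing $\nu$ by $\nu_0$ changes a test's mean by at most $\tau/4$. By Hoeffding's inequality, a sampling error exceeds $\tau/4$ with probability at most $2e^{-n_0\tau^2/32}$. A noise variable exceeds $\tau/4$ in magnitude with probability at most $e^{-\epsilon n_0\tau/(8Q)}$. The selection fails with probability at most $|\mathcal F|e^{-\epsilon n_0\tau/4}$.

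By the choice of $n_0$ and a union bound, all rounds are accurate with probability at least $1-\gamma/4$.

#### 3) Closed rounds

Call a prefix test $h$ at $t$ *spanned* if some $c$ with $\|c\|_2\le1$ satisfies
$$\Big|\Big\langle h-\sum_{u\in U_t}c_uu,\ v\Big\rangle\Big|\le\lambda\qquad\text{for every suffix test }v\text{ at }t.$$
Define spanned suffix tests symmetrically. The spanned tests form a symmetric convex set. Call a round *closed* if, before the lists are extended, $h/J$ is spanned for every candidate $h$.

In parts 3–6, we fix an accurate, closed round and prove that $|\pi(f)-\nu_0(f)|\le\delta$. Put $\alpha=\beta J^3=\delta/J$.

**Claim.** *Let $w_1,\dots,w_m$ be suffix tests at $t$, with $m\le(q+1)T$. Let $N$ approximate $[\langle u,w_i\rangle]_{u\in U_t,\,i\le m}$ entrywise within $\tau$. Suppose $N\mathbf h=\lambda\mathbf h'$ pointwise, where every coordinate of $\mathbf h$ and $\mathbf h'$ is zero or, up to sign, a candidate for $U_t$. Then*
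$$\Big|\sum_{i=1}^m\langle h_i,w_i\rangle\Big|\le\frac{\lambda J^3}{2p}.\tag{7}$$
*The same holds with prefixes and suffixes exchanged.*

*Proof.* Let $Z=[\langle h_i,w_{i'}\rangle]$ and $Z'=[\langle h'_i,w_{i'}\rangle]$, so that $NZ=\lambda Z'$. Since the round is closed, each of their rows is a combination of the exact rows $(\langle u,w_i\rangle)_i$, with coefficient norm at most $J$ and entrywise error at most $J\lambda$. Replacing the exact rows by those of $N$ adds error at most $J\sqrt T\tau\le J\lambda$. Now apply Lemma A.2, with $\ell+m\le(q+2)T\le J/(4p)$. ∎

#### 4) The least squares value is usually small

Fix $1\le j<p$. We show that
$$\pi\{x\in\Sigma^j:\operatorname{val}(x)>1\}\le\alpha .\tag{8}$$
Denote this probability by $\zeta$. With $e_{j+1}=0$, the optimality conditions of (2) are
$$\lambda a_t=H_te_t-\frac{H_{t+1}^{x_{t+1}}e_{t+1}}{\rho_{t+1}},\qquad1\le t\le j,\tag{9}$$
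where the last term is absent for $t=j$. Put $z_t=a_{t-1}^\top H_t^{x_t}e_t/\rho_t$ and $z_{j+1}=0$. Taking the inner product of the constraint in (2) with $e_t$, and of (9) with $a_t$, gives
$$\lambda\big(\|a_t\|_2^2+\|e_t\|_2^2\big)=z_t-z_{t+1}.$$
Summing over $t$ and using $a_0=\beta$ and $\lambda=\beta^2$, we obtain
$$\beta\operatorname{val}(x)=H_1^{x_1}e_1/\rho_1 .\tag{10}$$

Multiply (9) and (10) by $1\{\operatorname{val}>1\}/\operatorname{val}$. Take expectations under $\pi$, conditionally on $x_{\le t}=y$ in (9). The denominators $\rho$ cancel the probability of the next symbol. Omitting the superscript $j$, we get
$$H_tD_t(y)-\sum_bH_{t+1}^bD_{t+1}(y,b)=\lambda P_t(y),\qquad\sum_bH_1^bD_1(b)=\beta\zeta .\tag{11}$$

View each list as a vector-valued function, and set
$$\Phi_t=\mathbb E_{\nu_0}\big[D_t(x_{\le t})^\top V_t(x_{>t})\big],\qquad\Phi_{j+1}=0 .$$
The second identity in (11) gives $|\Phi_1-\beta\zeta|\le qT\tau\le\lambda$.

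For $1\le t\le j$, apply the Claim to the suffix tests $\big(V_t,(1_b\otimes V_{t+1})_b\big)$, with
$$N=\big[H_t,(H_{t+1}^b)_b\big],\qquad\mathbf h=\big(D_t,(-D_{t+1}(\cdot,b))_b\big),\qquad\mathbf h'=P_t .$$
The first identity in (11) is $N\mathbf h=\lambda\mathbf h'$, and the sum in (7) equals $\Phi_t-\Phi_{t+1}$. Telescoping yields $\beta\zeta\le\lambda+\lambda J^3/2\le\beta\alpha$, which proves (8).

#### 5) The model is accurate on the probes

We show that every probe $(j,g)$ satisfies
$$\Big|M_{j+1}(g)-\mathbb E_{\nu_0}\big[g(x_{\le j+1})\,1\{x_{\le j}\in G_j\}\big]\Big|\le\alpha .\tag{12}$$
Fix $1\le t\le j$ and $s\in\Sigma^{p-t}$. For $w=(y,s)$, multiply the constraint in (2) for the string $w_{\le j}$ by $\pi(y)\,g(w_{\le j+1})\,1\{w_{\le j}\in G_j\}$, and sum over $y\in\Sigma^t$. Since $\pi(y)/\rho_t=\pi(y_{<t})$, this gives
$$\sum_b(H_t^b)^\top A_{t-1}(b,s)-H_t^\top A_t(s)=\lambda R_t(s).\tag{13}$$

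Set $\Psi_t=\mathbb E_{\nu_0}[U_t(x_{\le t})^\top A_t(x_{>t})]$ for $0\le t\le j$. Apply the exchanged form of the Claim to the prefix tests $\big((U_{t-1}\otimes1_b)_b,U_t\big)$, with
$$N=\big[((H_t^b)^\top)_b,H_t^\top\big],\qquad\mathbf h=\big((A_{t-1}(b,\cdot))_b,-A_t\big),\qquad\mathbf h'=R_t .$$
By (13), we obtain $|\Psi_{t-1}-\Psi_t|\le\lambda J^3/(2p)$.

It remains to identify the endpoints. Since $a_0=\beta$, the quantity $\Psi_0/\beta$ is the expectation in (12). The function $A_j(s)$ depends only on the first symbol $b$ of $s$, so we may write it as $A_j(b)$. By (3),
$$\beta M_{j+1}(g)=\sum_bA_j(b)^\top\omega_{j+1}^b .$$
Replacing each $\omega_{j+1}^b$ by its exact value turns the right side into $\Psi_j$, and changes it by at most $qT\tau\le\lambda$. The left side of (12) is therefore at most $(\lambda+\lambda J^3/2)/\beta\le\alpha$.

#### 6) The model is accurate on the selected test

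By (12) and the probes (ii), the negative part of each $M_{j+1}$ has total mass at most $\alpha$.

The function $\sigma_j$ vanishes outside $G_j$, and $G_j\subseteq G_{j-1}\times\Sigma$ for $j\ge1$. The probes (iii) thus show that both $M_j(\sigma_j)$ and $M_{j+1}(\sigma_j)$ are within $\alpha$ of $\nu_0(\sigma_j)$. For $j=0$, the first of these comparisons is an equality. Hence
$$\sum_{x\in G_j}\Big|M_j(x)-\sum_bM_{j+1}(x,b)\Big|\le2\alpha .$$
Let $W_j(x)=\sum_b|M_{j+1}(x,b)|$. Combining the last display with the bound on the negative part gives
$$\sum_{x\in G_j}\big||M_j(x)|-W_j(x)\big|\le\sum_{x\in G_j}|M_j(x)-W_j(x)|\le4\alpha .$$

Define $\Delta_0=0$ and
$$\Delta_{j+1}=\sum_{x\in G_j}\sum_b\big|\pi(x,b)-|M_{j+1}(x,b)|\big| .$$
Since $|M_{j+1}(x,b)|=W_j(x)\bar\pi(b\mid x)$, the rounding bound after (4) implies
$$\Delta_{j+1}\le\beta+\sum_{x\in G_j}|\pi(x)-W_j(x)|\le\Delta_j+5\alpha .$$
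Thus $\Delta_p\le5p\alpha$.

Let $G=G_{p-1}\times\Sigma$. By (8) and a union bound, $\pi(G^c)\le p\alpha$. As $M_p$ vanishes outside $G$,
$$\|\pi-M_p\|_1\le\pi(G^c)+\Delta_p+2\alpha\le7p\alpha .$$
The probes (i) now give $|\pi(g)-\nu_0(g1_G)|\le8p\alpha$ for $g\in\{1,f\}$. Taking $g=1$ shows that $\nu_0(G^c)\le8p\alpha$. Taking $g=f$, we conclude that
$$|\pi(f)-\nu_0(f)|\le16p\alpha\le\delta .\tag{14}$$

#### 7) Termination

By (14), an accurate, closed round stops in Step 4. Consider an accurate round that does not stop. Some list then has a candidate $h_i$ for which $h_i/J$ is not spanned.

Fix all signs other than $\xi_i$. The two possible appended tests cannot both be spanned, because half their difference is $\pm h_i/J$. The round therefore appends an unspanned test with conditional probability at least $1/2$.

Modulo their null spaces, the prefix and suffix functions form normed spaces of dimension at most $r$. The norms are $\sup_v|\langle h,v\rangle|$ and $\sup_u|\langle u,h\rangle|$, with suprema over tests. Every test has norm at most $1$. By Lemma A.1, the total number of unspanned additions to all lists is at most
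$$2pr\log_2\Big(1+\frac{T+1}{\lambda^2}\Big)\le\frac T4 .\tag{15}$$
The inequality holds for large $C_0$, since the logarithm is $O\big(\log C_0+\log\frac{pqr}{\delta\gamma}\big)$.

For $1\le i\le T$, let $I_i=1$ if round $i$ is not executed, is inaccurate, stops, or appends an unspanned test. Otherwise let $I_i=0$. Given the past, $I_i=1$ with probability at least $1/2$. The Azuma–Hoeffding inequality gives
$$\mathbb P\Big[\sum_iI_i\le T/4\Big]\le e^{-T/8}\le\gamma/4 .$$
If all $T$ rounds are accurate and none stops, then (15) forces $\sum_iI_i\le T/4$. So with probability at least $1-\gamma/2$, the algorithm stops in an accurate round.

#### 8) Accuracy of the output

In that round, the selected test satisfies $|\pi(f)-\nu_0(f)|\le2\delta+2\tau$. Every score is within $2\tau$ of the corresponding true discrepancy, and the selected score is within $\tau$ of the maximum. Hence
$$\max_{f\in\mathcal F}|\pi(f)-\nu(f)|\le2\delta+7\tau+\tau/4\le3\delta .\tag{16}$$
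By Hoeffding's inequality, all averages over $X$ are within $\delta$ of their means under $\nu$, except with probability $\gamma/4$. Conditionally on $\pi$, the same holds for $Y$ and $\pi$. Thus $Y$ is $5\delta$-accurate with probability at least $1-\gamma$. ∎

## Appendix C: Continuous case

*Proof of Theorem IV.1.* Let $h=\delta/(pL)$, and divide $[-qh/2,qh/2)$ into $q$ intervals of length $h$. Replace each coordinate of each record by the index of its interval, using the nearest end interval for values outside the range. The resulting distribution $\nu'$ has rank at most $r$, because its bilinear forms are restrictions of those of $\nu$.

For a string $z$ of indices, let $\bar f(z)$ be the mean of $f$ on the corresponding cube. One uniform draw from the cube gives an unbiased evaluation. Run Algorithm 1 with the tests $\bar f$, and replace each output string by a uniform point in its cube. Privacy and the time bound follow from Theorem III.1.

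Let $\Pi_i$ average a density in coordinate $i$ over the intervals of the infinite grid $h\mathbb Z$. Then
$$\|\Pi_i\nu-\nu\|_1\le\frac1h\int_{-h}^h\|\nu_{i,s}-\nu\|_1\,ds\le Lh .$$
These operators are $L^1$ contractions, so $\|\Pi_1\cdots\Pi_p\nu-\nu\|_1\le pLh=\delta$. Since $qh/2\ge pB/\delta$, Markov's inequality shows that a record leaves the finite grid with probability at most $\delta$. Consequently, $|\nu'(\bar f)-\nu(f)|\le3\delta$.

By (16), with probability at least $1-\gamma/2$, we have $|\pi(\bar f)-\nu(f)|\le6\delta$ for every $f\in\mathcal F$. The two Hoeffding bounds following (16) add error at most $2\delta$ and failure probability at most $\gamma/2$. ∎

## Appendix D: Lower bounds

*Proof of Proposition V.1.* Choose a positive integer $a$ with $a/(a+1)>c$. Let $\nu_s$ be the law of $N=d^a$ concatenated LPN samples, so that $p=N(d+1)$. At every cut, the two parts are independent given the partial parity of the current sample. Thus $\nu_s$ has rank at most two.

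Run the supposed estimator to obtain $\mu$. Draw a fresh record $x$, and accept if $\mu(x)\ge8\cdot2^{-p}$. On uniform data, the acceptance probability is at most $1/8$.

Now suppose the data come from $\nu_s$. Put $\theta=\frac14-\frac\eta2$, and let $S$ be the set of records with at most $(\eta+\theta)N$ incorrect parity labels. Hoeffding's inequality gives
$$\nu_s(S^c)\le e^{-2\theta^2N},\qquad|S|\le2^pe^{-2\theta^2N}.$$
Let $A=S\cap\{\mu<8\cdot2^{-p}\}$. When the estimator succeeds, Cauchy–Schwarz yields
$$\nu_s(A)^2\le\kappa(\nu_s\|\mu)\,\mu(A)\le8\exp(p^c-2\theta^2N)=o(1).$$
The acceptance probability is therefore at least $2/3-o(1)$, contradicting LPN. ∎

*Proof of Proposition V.2.* Suppose both inequalities fail. Choose a uniformly random $r$-element set $S\subseteq\{0,1\}^p$. Let $\nu$ be uniform on $S$, which has rank at most $r$, and let $f=1_S$. An accurate output contains a point of $S$. Let $y$ be the first such point, if there is one.

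For fixed $S$, the point $y$ is a private function of $X$. If we replace $x_i$ by an independent draw, the resulting point is independent of $x_i$. Privacy thus gives $\mathbb P[y=x_i]\le e^\epsilon/r$, and so $\mathbb P[y\in X]<1/3$.

Treat the $k$ output points as additional evaluations of $f$, and condition on $X$. Until a point of $S\setminus X$ is found, each new evaluation outside $X$ finds one with probability at most
$$\frac{r}{2^p-n-Q-k}\le\frac{2r}{2^p}.$$
Therefore $\mathbb P[y\in S\setminus X]\le2r(Q+k)/2^p<1/3$. Averaged over $S$, the success probability is less than $2/3$, a contradiction. ∎
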